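# Probabilistic Sequential Shrinking Revisited: A Short Proof for Best Arm Identification with Corruptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fixed-budget best arm identification (BAI) in stochastic bandits whose rewards are corrupted by an adaptive adversary. Zhong, Cheung and Tan (2021) proved that their algorithm PSS$(u)$ returns a near-optimal item except with exponentially small probability. We give a short proof of their theorem that invokes no concentration theorem. It compares two items directly and subtracts the adversary's average contribution at each step, after which one application of Markov's inequality suffices. The proof covers every $u\in(1,L]$ and improves all three numerical constants. A simple attack shows that the resulting optimality gap is asymptotically sharp for PSS$(u)$.

## 1. Introduction

Consider an online shop that has $L$ candidate layouts for its front page and can spend $T$ visits choosing among them. Some visits come from bots, whose clicks may be meant to mislead. The shop does not know how much of its data is affected. How far from the best can its chosen layout be?

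Zhong et al. (2021) answered this question with Probabilistic Sequential Shrinking, or PSS$(u)$. If the total corruption is at most $C$, their main theorem bounds the optimality gap of the output by $8C\lceil\log_uL\rceil/T$, with failure probability exponentially small in $T$. We give a simpler proof of that theorem.

**Main Contributions.** The original proof builds a confidence bound for each item. It splits the item's score into a clean part and a corrupted part, and treats them with a Chernoff bound and a Freedman-type inequality respectively. Comparing two items therefore takes four tail estimates, and a further lemma turns these into a bound on the gap. We replace all of this with one elementary estimate, Lemma 5.1. A union bound then gives Theorem 4.1, which contains the original theorem (Corollary 4.2).

**Novelty.** The simplification lies in the choice of the random variable (5.1). Its conditional mean does not depend on the adversary, and its second moment is of the order of the sampling probability. As a result, we never estimate an individual mean and need no separate tail bound for the corruptions. The tools applied to this variable are standard.

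**Literature review.** Without corruptions, Audibert et al. (2010) and Karnin et al. (2013) analyze elimination algorithms by comparing the optimal item directly with a rival. We return to their pairwise viewpoint. The choice of the worst surviving item as the rival is taken from Zhong et al. (2021). Our exponential moment calculation is the usual one behind the inequality of Freedman (1975); see also Beygelzimer et al. (2011).

The corruption model is due to Lykouris et al. (2018). The split into clean and corrupted parts goes back to Gupta et al. (2019, Lemma 4), as does the idea of centering a corruption by the sampling probability, which we keep. The same split recurs in Xu and Li (2021) and Ghaffari et al. (2024). Abbasi-Yadkori et al. (2018) study random sampling for BAI with adversarial rewards, where the target is the best item in hindsight. We know of no proof of the PSS$(u)$ guarantee other than the original one.

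## 2. Problem Setup

We use the model and notation of Zhong et al. (2021). Write $[n]=\{1,\dots,n\}$. There are $L\ge2$ items, with reward distributions on $[0,1]$ and means $w(1)>w(2)\ge\dots\ge w(L)$. The agent does not know this ordering. Put $\Delta_{1,i}=w(1)-w(i)$. Step $t\in[T]$ has three stages.

1. Every item $j$ receives a fresh reward $W_t(j)$ from its distribution.
2. Knowing these rewards and the past, the adversary replaces them by $\tilde W_t(j)=W_t(j)+c_t(j)\in[0,1]$.
3. The agent then selects an item $i_t$ and sees only $\tilde W_t(i_t)$.

The adversary may randomize, but must satisfy
$$\sum_{t=1}^T\max_{j\in[L]}|c_t(j)|\le C \tag{2.1}$$
for a constant $C$ unknown to the agent.

Let $\mathbb E_t$ denote expectation given everything that happened before step $t$, including unobserved rewards and corruptions. Since the rewards are fresh,
$$\mathbb E_t[W_t(j)]=w(j). \tag{2.2}$$

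## 3. Algorithm

Fix $u\in(1,L]$ and set
$$M=\lceil\log_uL\rceil,\qquad N=\lfloor T/M\rfloor,\qquad k_m=\lceil L/u^m\rceil .$$
We assume $T\ge M$. Otherwise the phases below are empty and the bound (4.2) exceeds $1$.

**Algorithm 1: PSS$(u)$** (Zhong et al., 2021). Start with the active set $A_0=[L]$. In phase $m=1,\dots,M$:

1. For $N$ steps, draw $i_t$ uniformly from $A_{m-1}$, using fresh randomness.
2. Give each $j\in A_{m-1}$ the score $S_m(j)=\sum_t\tilde W_t(j)\,\mathbb I\{i_t=j\}$, summed over this phase.
3. Let $A_m$ consist of the $k_m$ items of $A_{m-1}$ with the highest scores, breaking ties arbitrarily.

Output the item $i_{\rm out}\in A_M$.

The original description divides all scores in phase $m$ by $N/k_{m-1}$, which does not change their ranking.

## 4. Main Results

### 4.1 Upper Bound

The difficulty of an instance is measured by
$$\tilde H_2=\tilde H_2(w,L,u)=\max_{i\ne1}\frac{\min\{ui,L\}}{\Delta_{1,i}^2}.$$

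**Theorem 4.1.** *For every $u\in(1,L]$ and $\theta\in(0,1)$, the output of* PSS$(u)$ *satisfies*
$$\mathbb P\left[\Delta_{1,i_{\rm out}}>\frac{2C}{(1-\theta)N}\right]\le M(L-1)\exp\left[-\frac{\theta^2N}{10\tilde H_2}\right]. \tag{4.1}$$

The parameter $\theta$ appears only in the analysis. Taking $\theta=1/2$ recovers the original theorem.

**Corollary 4.2** (Zhong et al., 2021, Theorem 4.1). *For every $u\in(1,L]$,*
$$\mathbb P\left[\Delta_{1,i_{\rm out}}>\frac{8CM}{T}\right]\le4M(L-1)\exp\left[-\frac{N}{192\tilde H_2}\right]. \tag{4.2}$$
*This probability is also $O\big(L(\log_uL)\exp[-T/(192\tilde H_2\log_uL)]\big)$.*

*Proof.* Since $T/M<N+1\le2N$, we have $4C/N\le8CM/T$. Hence (4.1) with $\theta=1/2$ bounds the probability by $M(L-1)\exp[-N/(40\tilde H_2)]$, which gives (4.2). For the last claim, use $M\le2\log_uL$ and the resulting inequality $N/40\ge T/(160\log_uL)$. ∎

**Table 4.1.** Comparison of the two analyses.

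| | Zhong et al. (2021) | This paper, $\theta=1/2$ |
|---|---|---|
| Concentration theorems invoked | Chernoff, Freedman | none |
| Tail estimates per comparison | 4 | 1 |
| Optimality gap | $8CM/T$ | $4C/N$ |
| Prefactor | $4M(L-1)$ | $M(L-1)$ |
| Exponent | $N/(192\tilde H_2)$ | $N/(40\tilde H_2)$ |

### 4.2 Lower Bound

As $\theta\to0$, the gap in (4.1) tends to $2C/N$. The next statement shows that the constant $2$ cannot be lowered. It is not used in the upper bound, and its proof is in Appendix A.

**Proposition 4.3.** *Let $\Delta\in(0,1]$ and $u\in(1,L]$, and break ties uniformly at random. There is an instance with the following property: for every $T\ge M$, an adversary with budget $C=N\Delta/2$ can force*
$$\mathbb P[\Delta_{1,i_{\rm out}}=2C/N]\ge1/2 .$$

## 5. Proof of Theorem 4.1

**Feasibility.** The algorithm uses $MN\le T$ steps. Moreover $L=k_0\ge k_1\ge\dots\ge k_M=1$, so the output is well defined.

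**Concentration.** For $m\in[M]$ and $i\ne1$, consider the event that item $i$ scores at least as high as item $1$ in phase $m$:
$$\mathcal E_{m,i}=\{1,i\in A_{m-1}\ \text{ and }\ S_m(i)\ge S_m(1)\}.$$

**Lemma 5.1.** *If $g:=\Delta_{1,i}-2C/N>0$, then*
$$\mathbb P[\mathcal E_{m,i}]\le\exp\left[-\frac{Ng^2}{10k_{m-1}}\right].$$

*Proof.* The event $\{1,i\in A_{m-1}\}$ is decided before phase $m$. We may assume it has positive probability, and we condition on it throughout. Put $q=1/k_{m-1}\le1/2$. For each step $t$ of the phase, let
$$Z_t=\underbrace{\tilde W_t(i)\,\mathbb I\{i_t=i\}-\tilde W_t(1)\,\mathbb I\{i_t=1\}}_{X_t}\;-\;q\,[c_t(i)-c_t(1)]. \tag{5.1}$$
Then $|Z_t|\le2$. The $X_t$ sum to $S_m(i)-S_m(1)$, so (2.1) gives $\sum_tZ_t\ge-2qC$ on $\mathcal E_{m,i}$.

Fix the past together with the rewards and corruptions of step $t$, so that only the uniform draw $i_t$ is random. The mean of $Z_t$ is then $q[W_t(i)-W_t(1)]$, because the corruptions cancel. Its variance equals that of $X_t$, which is at most $2q$ because $X_t^2\le\mathbb I\{i_t\in\{1,i\}\}$. Averaging over the rewards and corruptions of step $t$ and using (2.2), we obtain
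$$\mathbb E_t[Z_t]=-q\Delta_{1,i},\qquad \mathbb E_t[Z_t^2]\le2q+q^2\le\tfrac52q .$$

Take $\lambda=g/5$, so that $|\lambda Z_t|\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E_t\big[e^{\lambda Z_t}\big]\le1-\lambda q\Delta_{1,i}+\tfrac52\lambda^2q\le\exp\big[-q(\lambda\Delta_{1,i}-\tfrac52\lambda^2)\big].$$
Markov's inequality and the tower property over the $N$ steps of the phase now give
$$\mathbb P[\mathcal E_{m,i}]\le e^{2\lambda qC}\,\mathbb E\big[e^{\lambda\sum_tZ_t}\big]\le\exp\big[-qN(\lambda g-\tfrac52\lambda^2)\big]=\exp\left[-\frac{qNg^2}{10}\right].$$
Removing the conditioning can only decrease the probability of $\mathcal E_{m,i}$. ∎

**Elimination of the optimal item.** Call a pair $(m,i)\in[M]\times\{2,\dots,L\}$ *critical* if
$$\Delta_{1,i}>\frac{2C}{(1-\theta)N}\qquad\text{and}\qquad k_{m-1}\le\min\{ui,L\}.$$
The set of critical pairs is not random.

Suppose that the event in (4.1) occurs. Then $i_{\rm out}\ne1$, so item $1$ is removed in some phase $m$. Let $i=\max A_m$. Item $i$ survived this phase and item $1$ did not, so $\mathcal E_{m,i}$ occurs.

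This pair is critical. First, $i_{\rm out}\in A_m$ gives $\Delta_{1,i}\ge\Delta_{1,i_{\rm out}}$. Second, $A_m\subseteq\{2,\dots,i\}$ gives $k_m\le i-1$, whence
$$k_{m-1}<\frac{L}{u^{m-1}}+1\le uk_m+1\le ui. \tag{5.2}$$
Finally, $k_{m-1}\le L$ always holds.

**Bounds.** Every critical pair satisfies $\Delta_{1,i}-2C/N>\theta\Delta_{1,i}$ and $\Delta_{1,i}^2/k_{m-1}\ge1/\tilde H_2$. Lemma 5.1 therefore gives
$$\mathbb P[\mathcal E_{m,i}]\le\exp\left[-\frac{\theta^2N}{10\tilde H_2}\right].$$
There are at most $M(L-1)$ critical pairs, and a union bound proves (4.1). ∎

## 6. Conclusion

**Summary and Future Work.** The guarantee for PSS$(u)$ follows from the first two moments of one variable, Markov's inequality and a union bound.

The proof also repairs two rounding steps in the original argument. That argument ends with the gap $8C/N$, which can exceed the stated $8CM/T$ when $M$ does not divide $T$. It also uses $k_{m-1}\le uk_m$, which can fail for non-integer $u$, for example when $L=2$, $u=3/2$ and $m=2$. Our smaller gap takes care of the first point, and (5.2) takes care of the second.

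By Proposition 4.3, the factor $M$ in the gap is unavoidable for PSS$(u)$. We have not addressed whether a different algorithm can remove it while keeping the exponent of PSS$(2)$.

## Appendix A. Proof of Proposition 4.3

As in the attacks of Zhong et al. (2021, Section 4.2), the adversary makes all items look alike. Here this is needed for one phase only.

Give item $1$ the constant reward $(1+\Delta)/2$ and every other item the constant reward $(1-\Delta)/2$. The adversary does nothing before phase $M$ and moves every reward to $1/2$ during that phase. The total cost is $N\Delta/2=C$.

Given $A_{M-1}$, the scores in phase $M$ are exchangeable, so $i_{\rm out}$ is uniform on $A_{M-1}$. Since $u^{M-1}<L$, this set has at least two items. With probability at least $1/2$ the output is therefore suboptimal, and its gap is $\Delta=2C/N$. ∎
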